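# Distributed Offline Policy Optimization in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated offline policy optimization lets $N$ clients, each holding $M$ logged transitions, train a common policy without deploying it. For smooth policies and linear critics, Shen et al. (2023) bound the squared policy gradient by $\tilde O((NM)^{-1/2})$ plus approximation and regularization errors, using polynomially many communication rounds. We show that the linear model for the density ratio allows much more. A server holding some unlabeled states can answer arbitrarily many adaptive gradient queries with only $O(\log NM)$ rounds. The resulting polynomial-time algorithm, FedLift, has statistical error $\tilde O(1/(NM))$, which is optimal up to logarithms and independent of the policy dimension. With unrestricted server computation and more rounds, we obtain this rate with an approximation term of no larger order than the errors of Shen et al. When the density ratio is exactly linear, a single round gives both stationarity and global optimality within the policy class at the minimax rates.

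## 1 Introduction

Federated learning trains a shared model on data held by many owners. In sequential decision problems such as treatment planning, these data are usually logs, and trying a new policy is expensive. The scarce resources are then logged records and rounds of communication.

Shen et al. (2023) introduced the algorithm FedOPO for this setting. With $N$ clients, $M$ records per client and $K$ local updates, their Theorem 1 gives, with high probability,

$$\frac1K\sum_{t=1}^K\mathbb E\|\nabla J_\tau(\bar\theta_t)\|^2=O\Big(\frac1{\sqrt{NK}}\Big)+\tilde O\Big(\frac1{\sqrt{NM}}\Big)+O(\epsilon_{\rm app})+O(\epsilon_\lambda).\tag{1}$$

Here $J_\tau$ is the regularized return, $\epsilon_{\rm app}$ is the approximation error of the linear critics, and $\epsilon_\lambda$ is the bias from a $\chi^2$ penalty. The second term hides the complexity of the policy class. Their condition $I^4N^3=O(K)$ on the averaging interval $I$ requires $\Omega((NK)^{3/4})$ rounds. A gradient norm of $\varepsilon$ therefore costs $\varepsilon^{-4}$ records and $\varepsilon^{-3}$ rounds.

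FedOPO returns to the data for every gradient, as do faster general-purpose methods. We show that this is unnecessary when the density ratio is nearly linear. After a suitable lifting, the critic parameters of *all* policies satisfy common linear equations in a space of constant dimension. The server does not know these equations, but every combination of earlier lifted answers satisfies them. It needs the clients only when a policy leaves the approximate span of those answers, and this happens logarithmically many times.

### 1.1 Related works

**Offline policy gradient.** Behavior-agnostic density-ratio correction was developed by Nachum et al. (2019) and Uehara et al. (2020). Huang and Jiang (2022) find a biased $\varepsilon$-stationary point with $O(\varepsilon^{-3})$ gradient evaluations, matching the lower bound of Arjevani et al. (2023) for unstructured problems. Under Bellman completeness, Ni et al. (2022) need $\tilde O(d^2\varepsilon^{-2})$ samples for a $d$-dimensional policy parameter. Both methods are centralized.

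**Federated optimization and RL.** For general nonconvex objectives, variance reduction needs $\tilde O(\varepsilon^{-3})$ samples and $\tilde O(\varepsilon^{-2})$ rounds (Khanduri et al., 2021; Patel et al., 2022). Few rounds are known to suffice for value-based methods in tabular or linear models, both offline (Woo et al., 2024; Zhou et al., 2022) and online (Liang et al., 2026). Those results do not concern optimization over a general smooth policy class.

**Techniques.** We borrow the following ideas.

- Predicting only inside the span of earlier answers comes from KWIK regression (Strehl and Littman, 2007) and reduced-basis methods (Prud'homme et al., 2002).
- The determinant argument is that of Abbasi-Yadkori et al. (2011), and the medoid vote follows Hsu and Sabato (2016).
- Barycentric spanners are due to Awerbuch and Kleinberg (2008). Huang et al. (2023) applied them to occupancy measures.
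- Theorem 2 ends with SPIDER (Fang et al., 2018) from a warm start, a combination used in private optimization by Lowy et al. (2024).

To our knowledge, the lifting and its consequences are new.

### 1.2 Main contributions

**C1) Logarithmic communication at the optimal rate.** FedLift has statistical error $\tilde O(1/(NM))$ and no $\chi^2$ bias, and it uses $O(\log NM)$ rounds (Theorem 1). It does not need the value function to be approximable. With zero approximation error, the costs of reaching $\|\nabla J_\tau\|\le\varepsilon$ compare as follows.

| Method | Records | Rounds | Per-state gradient evaluations |
|---|---|---|---|
| Shen et al. (2023) | $\tilde O(\varepsilon^{-4})$ | $O(\varepsilon^{-3})$ | $O(\varepsilon^{-4})$ |
| General variance reduction | $\tilde O(\varepsilon^{-3})$ | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-3})$ |
| Theorem 1 | $\tilde O(\varepsilon^{-2})$ | $O(\log(1/\varepsilon))$ | $\tilde O(\varepsilon^{-2})$ |

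**C2) The optimal rate with the original approximation error.** The approximation term in Theorem 1 can exceed $\epsilon_{\rm app}$. Theorem 2 attains $\tilde O(1/(NM))+O(\epsilon_{\rm app}+\epsilon_\lambda)$, using $\tilde O(1/\varepsilon)$ rounds at accuracy $\varepsilon$.

**C3) Global optimality in one round.** If the density ratio is exactly linear, one round determines the return and gradient of every policy at the minimax rate (Theorem 3 and Proposition 1).

These gains have two costs. First, the server needs unlabeled states: $\tilde O(d)$ in general, and a number independent of $d$, $N$ and $M$ in the exactly linear case. Second, Theorems 2 and 3 use a global search at the server and are not claimed to run in polynomial time.

## 2 Preliminaries

Consider an MDP $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ with rewards in $[0,1]$ and initial distribution $\rho$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, has score $\psi_\theta=\nabla\log\pi_\theta$ and normalized discounted occupancy $d_\theta$. The objective is $J_\tau=J+\tau R$ with $\tau\ge0$, where

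$$J(\theta)=\mathbb E_{d_\theta}[r],\qquad R(\theta)=-\mathbb E_{s\sim\eta_p}D_{KL}\big(\pi_p(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\big).$$

The priors $\eta_p,\pi_p$ are known, and $R$ is finite at the initial point $\theta_0$.

For features $\phi(s,a)\in\mathbb R^{d_1}$, write $\phi_\theta(s)=\mathbb E_{a\sim\pi_\theta(\cdot|s)}\phi(s,a)$. We assume that $\phi_\theta(s)$, $R(\theta)$ and their derivatives can be evaluated. Arrays carry the Frobenius norm. For a vector-valued map $f$, let $\operatorname{jet}f(\theta)=[f(\theta),Df(\theta)]$, a matrix with $d+1$ columns. Matrix-valued maps are first flattened.

## 3 FedLift: Federated Policy Optimization with a Lifted Critic

We first describe the data, then reformulate the critic equation, and finally give the algorithm.

### 3.1 Federated offline policy optimization

Client $i$ holds $M$ records $\xi=(s_0,s,a,r(s,a),s')$ with $s_0\sim\rho$, $(s,a)\sim d_D^i$ and $s'\sim\mathcal P(\cdot|s,a)$. All records are independent, and the $d_D^i$ are unknown. Put $n=NM$ and $\bar d_D=\frac1N\sum_i d_D^i$, and let $\pi_D(a|s)$ be the conditional action law of $\bar d_D$. Expectations over records refer to this pooled law.

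**Assumption 1.** For every $\theta$, the ratio $\mu_\theta=d_\theta/\bar d_D$ exists and is at most $C_d$.

Each client sets aside $\lfloor M/2\rfloor$ records as a reserve. A *random draw* picks a client uniformly and takes its next unused reserve record.

The server holds $B$ blocks of $m$ states, called *anchors*. They are i.i.d. from a law $\varrho$ with $\bar d_D(s)\le c_\varrho\,\varrho(s)$, and are independent of the records used for other purposes.

**Remark 1 (obtaining anchors).** If $mB\le n/48$, the states of $mB$ random draws can serve as anchors, with $c_\varrho=1$. This needs no further distributional assumption, but it discloses those states. No state is disclosed if a public or synthetic distribution covers $\bar d_D$, or if a client whose states cover $\bar d_D$ acts as the server. The density of $\varrho$ need not be known.

### 3.2 Lifted reformulation

Define

$$A_\theta=\mathbb E\big[(\phi(s,a)-\gamma\phi_\theta(s'))\phi(s,a)^\top\big],\quad b_\theta=(1-\gamma)\mathbb E\phi_\theta(s_0),\quad h=\mathbb E[r\phi(s,a)].\tag{2}$$

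The linear density-ratio critic is $w_\theta=A_\theta^{-1}b_\theta$, and its estimate of the return is $J_\phi(\theta)=h^\top w_\theta$. Put $Y_\theta=\operatorname{jet}w_\theta$. The equation behind this critic splits into two parts.

**Lemma 1.** *Under Assumption 1, for all $\theta,\theta'$,*

$$\mathbb E_{a\sim\pi_D(\cdot|s)}\big[(\phi(s,a)-\phi_\theta(s))\mu_\theta(s,a)\big]=0\quad\text{for almost every }s,\tag{3a}$$

$$\mathbb E\big[(\phi_{\theta'}(s)-\gamma\phi_{\theta'}(s'))\mu_\theta(s,a)\big]=b_{\theta'}.\tag{3b}$$

Equation (3a) holds state by state, so restricting it to a few anchors adds no sampling noise. Equation (3b) has coefficients that do not depend on $\theta$. If $\mu_\theta=\phi^\top w$, then on block $j$, with states $s_1,\dots,s_m$, both are linear equations in

$$x^j(\theta,w)=\big(1,\ w,\ z^j(\theta)\otimes w\big)\in\mathbb R^p,\qquad z^j(\theta)=(\phi_\theta(s_1),\dots,\phi_\theta(s_m)),\tag{4}$$

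where $p=1+d_1+md_1^2$.

For $Y=[w,W]\in\mathbb R^{d_1\times(d+1)}$, let $X^j(\theta,Y)$ be the jet at $\theta$ of $\vartheta\mapsto x^j(\vartheta,w+W(\vartheta-\theta))$. It is affine in $Y$, and the server can compute it.

### 3.3 Algorithm development

**Algorithm 1: FedLift**

1. Set $G^j=\kappa^2I_p$ for $j=1,\dots,B$.
2. For $t=0,\dots,K-1$:
   - Solve (5) at $\theta_t$ for every block.
   - If at least $3B/4$ blocks pass, let $[w_t,W_t]$ be the medoid of $Y^1,\dots,Y^B$.
   - Otherwise run a client round at $\theta_t$, set $[w_t,W_t]=\hat Y$ from (6), and apply (7).
   - Update the policy by (8).

**Server critic.** Block $j$ solves the least-squares problem

$$Y^j=\arg\min_Y\big\|(G^j)^{-1/2}X^j(\theta,Y)\big\|,\tag{5}$$

and *passes* if the minimum is at most $1$. The *medoid* is the $Y^j$ at the center of the smallest ball containing more than half of $Y^1,\dots,Y^B$.

**Client round.** Let $S(\theta)=(\operatorname{jet}A_\theta,\operatorname{jet}b_\theta,h)$, and let $S(\theta;\xi)$ be its single-record version. Each client divides its non-reserve data into $k$ parts of $\lfloor M/(2k)\rfloor$ records. In a round, it uploads the mean of $S(\theta;\xi)$ over its next unused part, which is $O(d\,d_1^2)$ numbers.

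The server averages the uploads into $\hat S$, stores the component $\hat h$, and computes $\hat Y=[\hat w,\hat W]$ by

$$\hat w=\hat A^{-1}\hat b,\qquad \hat W_{\cdot l}=\hat A^{-1}\big(\partial_l\hat b-(\partial_l\hat A)\hat w\big),\quad l=1,\dots,d.\tag{6}$$

If $\sigma_{\min}(\hat A)<\sigma/2$, with $\sigma$ from Assumption 2 below, it sets $\hat Y=0$ instead. It then updates every block:

$$G^j\leftarrow G^j+X^j(\theta,\hat Y)X^j(\theta,\hat Y)^\top.\tag{7}$$

When $\kappa<1$, the first iteration always triggers a round, so $\hat h$ is defined.

**Actor update.** The server sets

$$\theta_{t+1}=\theta_t+\alpha g_t,\qquad g_t=W_t^\top\hat h+\tau\nabla R(\theta_t).\tag{8}$$

## 4 Theoretical Results

We give the local guarantees first and the global guarantee afterwards. All proofs are in the supplementary material.

### 4.1 General local convergence result

**Assumption 2.** $\|\phi(s,a)\|\le1$, and $\sigma_{\min}(A_\theta)\ge\sigma>0$ for all $\theta$.

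**Assumption 3.** $\|\psi_\theta(s,a)\|\le C_\psi$, and $\psi_\theta(s,a)$ is $L_\psi$-Lipschitz in $\theta$.

Assumptions 1–3 are taken from Shen et al., with $\theta$ ranging over $\mathbb R^d$. They state Assumption 2 for the empirical matrix, with constant $\sigma_{\inf}$. If that version holds with probability at least $1/2$, Chebyshev's inequality at each fixed $\theta$ gives ours with $\sigma=\sigma_{\inf}-4/\sqrt n$.

Throughout, $C$ denotes a sufficiently large constant depending only on $\gamma,\sigma,d_1,C_\psi,L_\psi,\tau,|R(\theta_0)|$ and $c_\varrho$. It never depends on $d,N,M,K,|\mathcal S|$ or $|\mathcal A|$. Fix $\delta\in(0,1)$ and choose, in this order,

$$m=\lceil C\rceil,\qquad k=\lceil C\log n\rceil,\qquad \iota=\lceil\log(8k/\delta)\rceil.$$

We assume $M\ge C\log(n/\delta)$ and $n\ge2$.

**Error decomposition.** Let $\mathcal E_{\theta,v}(s,a)=r+\gamma\,\mathbb E[\phi_\theta(s')|s,a]^\top v-\phi^\top v$ be the Bellman residual of $\phi^\top v$. For $q\in\{2,\infty\}$, define

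$$\epsilon_q=\sup_\theta\inf_w\|\mu_\theta-\phi^\top w\|_{L_q(\bar d_D)},\qquad \epsilon_v=\sup_\theta\inf_v\|\mathcal E_{\theta,v}\|_{L_2(\bar d_D)}.$$

Put $\epsilon_\mu=\min\{\epsilon_\infty,d\epsilon_2\}$. Note that $\epsilon_2\le\epsilon_\mu$ and $\epsilon_v\le1$. The gradient error is

$$g_t-\nabla J_\tau(\theta_t)=(W_t-Dw_{\theta_t})^\top\hat h+(Dw_{\theta_t})^\top(\hat h-h)+\nabla(J_\phi-J)(\theta_t).\tag{9}$$

The last two terms are a sampling error and an approximation error. The main work is to control the first term in iterations without communication.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Choose $\alpha=1/C$, $B=\lceil Ckd\log(Kn/\delta)\rceil$ and $\kappa^2=k^2(\iota/n+\epsilon_\mu)$, and suppose $\kappa<1$. Then Algorithm 1 always uses fewer than $k=O(\log NM)$ rounds. With probability at least $1-\delta$,*

$$\frac1K\sum_{t=0}^{K-1}\|\nabla J_\tau(\theta_t)\|^2\le\frac CK+Ck^2\Big(\frac{\iota}{NM}+\epsilon_\mu\Big).\tag{10}$$

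*If $\epsilon_\mu=0$, then $B=\lceil8\log_2(4/\delta)\rceil$ suffices.*

Any known upper bound may replace $\epsilon_\mu$ in the tuning and in (10). If $\kappa\ge1$, every policy satisfies (10). The number of rounds does not depend on $K$, so the optimization error can be reduced with no further communication.

The next result improves the approximation term.

**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $B=\lceil Ckd\log(n/\delta)\rceil$ and $\varepsilon^2=Ck\iota/n+\epsilon_2^2\le1$. There is a protocol with $O(k/\varepsilon)$ rounds, each with $O(d)$ numbers per client, whose output satisfies, with probability at least $1-\delta$,*

$$\|\nabla J_\tau(\hat\theta)\|^2\le C\Big(\frac{k\iota}{NM}+\epsilon_2^2+\epsilon_v\epsilon_2\Big).\tag{11}$$

**Remark 2 (comparison with (1)).** One summand of $\epsilon_{\rm app}$ is the mean squared error of a linear approximation to $\mu_\theta$ (Shen et al., 2023, Eq. (80)). Hence $\epsilon_2^2\le\epsilon_{\rm app}$. Another summand bounds $\mathbb E|\mathcal E_{\theta,v}-\lambda\mu_\theta|$ for a bounded $v$ (their Eqs. (7) and (84a)). That integrand is bounded, so $\epsilon_v^2=O(\epsilon_{\rm app}+\lambda^2C_d^2)$. The right side of (11) is therefore $\tilde O(1/(NM))+O(\epsilon_{\rm app}+\epsilon_\lambda)$.

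### 4.2 Global convergence result

**Assumption 4.** For every $\theta$, the ratio $\mu_\theta$ is linear in $\phi$. Equivalently, $\epsilon_\mu=0$.

This is the density-ratio half of Assumption 4 in Shen et al. It is a strong condition: on reachable states, $\pi_\theta$ is determined by $w_\theta$. However, the map $\theta\mapsto w_\theta$ is unknown, and $J$ remains nonconcave.

**Theorem 3.** *Suppose Assumptions 1–4 hold, and let $B=\lceil8\log_2(4/\delta)\rceil$. Once the anchors are in place, one round with $O(d\log(2/\delta))$ numbers per client gives the server functions $\hat J$ and $\hat g$ such that, with probability at least $1-\delta$,*

$$\sup_{\theta\in\mathbb R^d}\Big(|\hat J(\theta)-J(\theta)|^2+\|\hat g(\theta)-\nabla J(\theta)\|^2\Big)\le\frac{C\log(2/\delta)}{NM}.\tag{12}$$

*On this event, $K$ ascent steps along $\hat g+\tau\nabla R$ give an average squared gradient of at most $C/K+C\log(2/\delta)/(NM)$. Also, any $\hat\theta$ maximizing $\hat J$ to within $n^{-1/2}$ satisfies*

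$$\sup_\theta J(\theta)-J(\hat\theta)\le C\sqrt{\log(2/\delta)/(NM)}.$$

Theorem 2 of Shen et al. treats tabular softmax policies and retains a regularization error. Theorem 3 covers every class satisfying Assumptions 1–4 and has no such error. Its rates in $NM$ are optimal.

**Proposition 1.** *For every $n$, there are two instances satisfying Assumptions 1–4, with constants independent of $n$ and a common anchor law, such that the following holds. For every estimator, on one of the instances, with probability at least $1/4$,*

$$\|\nabla J_\tau(\hat\theta)\|\ge\tfrac1{30}\min\{n^{-1/2},\tau\}\qquad\text{and}\qquad\sup_\theta J(\theta)-J(\hat\theta)\ge\tfrac1{10}n^{-1/2}.$$

## 5 Conclusions

A linear density ratio ties the critics of different policies together through common linear equations. Learning these equations reduces the number of rounds from polynomial to logarithmic, and the statistical error from $\tilde O((NM)^{-1/2})$ to $\tilde O((NM)^{-1})$. We leave open whether (11) can be attained in polynomial time. We have not optimized the constants or evaluated the method experimentally.

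# Supplementary Material

## A Preliminary

### A.1 Proof of Lemma 1

Let $\bar\mu_\theta(s)=d_\theta(s)/\bar d_D(s)$. Then $\pi_D(a|s)\mu_\theta(s,a)=\bar\mu_\theta(s)\pi_\theta(a|s)$, which gives (3a). For bounded $f$, telescoping gives $\mathbb E_{d_\theta}[f(s)-\gamma f(s')]=(1-\gamma)\mathbb E_\rho f$. Taking $f=\phi_{\theta'}$ gives (3b). ∎

Averaging (3a) over $s$ and adding (3b) with $\theta'=\theta$ yields

$$\mathbb E\big[(\phi(s,a)-\gamma\phi_\theta(s'))\mu_\theta(s,a)\big]=b_\theta.\tag{13}$$

### A.2 Concentration tools

**(T1)** If a Euclidean martingale starts at zero and its increments have norms at most $c_i$, then its norm ever exceeds $u$ with probability at most $2\exp(-u^2/(2\sum_i c_i^2))$ (Pinelis, 1994, Theorem 3.5).

**(T2)** If a sum of independent Bernoulli variables has mean at most $u/6$, then it reaches $u$ with probability at most $2^{-u}$ (Chernoff's bound).

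**(T3)** For a countable class of functions bounded by $1$ with pseudo-dimension at most $V\ge1$, the expected uniform deviation of an $m$-sample mean is $O(\sqrt{V/m})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

We make at most $n/24$ random draws in total. By (T2), some reserve runs out with probability at most $N2^{-\lfloor M/2\rfloor}\le\delta/4$. At this cost in probability, we analyze the protocols with unlimited reserves. The draws are then i.i.d. from the pooled law.

### A.3 Smoothness and approximation

Call a map of $\theta$ *tame* if it has at most $C$ output coordinates and its jet is bounded by $C$ and $C$-Lipschitz.

**Lemma 2.** *The maps $\phi_\theta(s)$, $A_\theta$, $b_\theta$, $w_\theta$, $J_\phi$ and $J$ are tame. The maps $\nabla R$ and $S(\cdot;\xi)$ are bounded by $C$ and $C$-Lipschitz. Moreover:*

*(i) If $f$ is tame and $\sup_\theta\|f\|\le\epsilon$, then $\sup_\theta\|\operatorname{jet}f\|^2\le C\epsilon$.*

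*(ii) If $f$ is a random tame map and $\sup_\theta\mathbb E\|f\|^2\le\epsilon^2$, then $\sup_\theta\mathbb E\|\operatorname{jet}f\|^2\le Cd\epsilon$.*

*Proof.* Suppose a family of laws has a score bounded by $c_1$ and $c_2$-Lipschitz. The mean of any function bounded by $1$ then has a derivative bounded by $c_1$ and $(c_1^2+c_2)$-Lipschitz. This covers $\phi_\theta(s)$, and hence $A_\theta$, $b_\theta$ and $S(\cdot;\xi)$.

For $J$, apply the same fact to the trajectory up to time $t$, with constants $(t+1)C_\psi$ and $(t+1)L_\psi$, and sum with weights $(1-\gamma)\gamma^t$. Assumption 2 handles $w_\theta$ and $J_\phi$. Finally, $\nabla R=\mathbb E_{\eta_p,\pi_p}\psi_\theta$.

Parts (i) and (ii) are forms of Landau's inequality. For a unit vector $u$ and $\eta>0$,

$$\|Df(\theta)u\|\le\big(\|f(\theta+\eta u)\|+\|f(\theta)\|\big)/\eta+C\eta.$$

Take $\eta=\sqrt\epsilon$, or let $\eta\to0$ if $\epsilon=0$. For (i), use that $Df$ has at most $C$ rows. For (ii), square, take expectations and sum over the $d$ coordinate directions. The first column is covered by $\|f\|^2\le C\|f\|$. ∎

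The formulas (6) are Lipschitz on bounded sets where $\sigma_{\min}(\hat A)\ge\sigma/2$. If that inequality fails, then $\|\hat S-S(\theta)\|\ge\sigma/2$. In both cases, whenever $\|\hat S\|\le C$,

$$\|\hat Y\|\le C,\qquad\|\hat Y-Y_\theta\|+\|\hat h-h\|\le C\|\hat S-S(\theta)\|.\tag{14}$$

**Lemma 3.** *For $q\in\{2,\infty\}$ and all $\theta$,*

$$\|\mu_\theta-\phi^\top w_\theta\|_{L_q}\le C\epsilon_q,\qquad\|\operatorname{jet}(J-J_\phi)(\theta)\|^2\le C\epsilon_v\epsilon_2.$$

*Proof.* By (13), for every $w$,
$$A_\theta(w_\theta-w)=\mathbb E[(\phi-\gamma\phi_\theta(s'))(\mu_\theta-\phi^\top w)].$$
Thus $\|w_\theta-w\|\le(2/\sigma)\|\mu_\theta-\phi^\top w\|_{L_q}$, which gives the first claim.

The second claim uses the usual doubly robust identity (see Uehara et al., 2020). Put $v_\theta=A_\theta^{-\top}h$, so that $J_\phi=b_\theta^\top v_\theta$. For every $v$, we have $\mathbb E[\phi\,\mathcal E_{\theta,v}]=A_\theta^\top(v_\theta-v)$. Hence $\mathcal E_{\theta,v_\theta}$ is orthogonal to the features, and $\|\mathcal E_{\theta,v_\theta}\|_{L_2}\le(1+2/\sigma)\epsilon_v$. By (13), for every $w$,

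$$J-J_\phi=\mathbb E[\mu_\theta\mathcal E_{\theta,v_\theta}]=\mathbb E[(\mu_\theta-\phi^\top w)\mathcal E_{\theta,v_\theta}].$$

Therefore $\sup_\theta|J-J_\phi|\le C\epsilon_v\epsilon_2$, and Lemma 2(i) applies. ∎

## B Proof of Theorem 1

A *call* at $\theta$ is one execution of the critic part of Algorithm 1. The following result is proved in Appendix C.

**Theorem 4.** *Suppose Assumptions 1–3 hold. Let $D\ge2$, $B\ge Ckd\log(Dn/\delta)$ and $k^2(\iota/n+\epsilon_\mu)\le\kappa^2<1$. Any sequence of calls, chosen adaptively from the anchors and earlier answers, causes fewer than $k$ rounds. With probability at least $1-\delta/2$, as long as the calls stay in $\Theta=\{\theta:\|\theta-\theta_0\|\le D\}$, every answer $Y$ satisfies*

$$\|Y-Y_\theta\|+\|\hat h-h\|\le C\kappa.$$

*If $\epsilon_\mu=0$, one may take $\Theta=\mathbb R^d$ and $B\ge8\log_2(4/\delta)$. If only the first columns of $Y$ and $X^j$ are kept, the result holds for $w_\theta$ with $\epsilon_2^2$ in place of $\epsilon_\mu$.*

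*Proof of Theorem 1.* Take $D=CK$ and work on the event of Theorem 4. By (9) and Lemma 3, $\|g_t-\nabla J_\tau(\theta_t)\|\le C\kappa$ while the iterates lie in $\Theta$. Each step then has bounded length, so by induction all iterates lie in $\Theta$.

By Lemma 2, we may take $1/\alpha$ to be a Lipschitz constant of $\nabla J_\tau$. Then

$$J_\tau(\theta_{t+1})\ge J_\tau(\theta_t)+\frac\alpha2\|\nabla J_\tau(\theta_t)\|^2-\frac\alpha2\|g_t-\nabla J_\tau(\theta_t)\|^2.\tag{15}$$

Sum over $t$ and use $\sup J_\tau-J_\tau(\theta_0)\le1+\tau|R(\theta_0)|$. ∎

## C Analysis of critic

### C.1 The hidden equations

By Assumption 3, $\pi_\theta\le e^{C_\psi\|\theta-\theta'\|}\pi_{\theta'}$, so all $d_\theta$ have the same null sets. Let $\mathcal S_0=\{\bar\mu_{\theta_0}=0\}$. For each $\theta$, almost everywhere, $\bar\mu_\theta$ vanishes on $\mathcal S_0$ and is positive elsewhere. Define

$$\omega(s)=\mathbf 1\{s\notin\mathcal S_0\}\frac{\bar d_D(s)}{\varrho(s)},\qquad\Sigma(s)=\mathbb E_{\pi_D}[\phi\phi^\top|s],\qquad\bar\phi(s)=\mathbb E_{\pi_D}[\phi|s],$$

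$$H_\theta(s)=\omega(s)\big(\Sigma(s)-\phi_\theta(s)\bar\phi(s)^\top\big),\qquad F_\theta=A_\theta-\mathbb E_\varrho H_\theta.$$

Let $H^j_\theta$ be the mean of $H_\theta$ over block $j$. Call the block *regular at $\theta$* if $\|H^j_\theta-\mathbb E_\varrho H_\theta\|\le\sigma/2$.

The vector $H^j_\theta w$ is a linear function of $x^j(\theta,w)$, with bounded coefficients that do not depend on $\theta$. So for each $\theta'$ there is a matrix $T^j_{\theta'}$ with $\|T^j_{\theta'}\|\le C$ and

$$T^j_{\theta'}\,x^j(\theta,w)=H^j_\theta w+F_{\theta'}w-b_{\theta'}\qquad\text{for all }\theta,w.\tag{16}$$

These objects appear only in the analysis.

**Lemma 4.** *Let $e^j(\theta)=\sup_{\theta'}\|T^j_{\theta'}X^j(\theta,Y_\theta)\|$.*

*(i) The function $e^j$ is $C$-Lipschitz, and $\mathbb E\,e^j(\theta)^2\le C\epsilon_\mu$ for every $\theta$.*

*(ii) If block $j$ is regular at $\theta$, then $\|Y-Y_\theta\|\le C\big(\|T^j_\theta X^j(\theta,Y)\|+e^j(\theta)\big)$ for all $Y$.*

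*Both statements also hold for first columns alone, with $\epsilon_2^2$ in place of $\epsilon_\mu$.*

*Proof.* (i) By (16), $T^j_{\theta'}X^j(\theta,Y_\theta)$ is the sum of the jets of two tame maps,
$$\theta\mapsto H^j_\theta w_\theta\qquad\text{and}\qquad\theta\mapsto F_{\theta'}w_\theta-b_{\theta'}.$$
This gives the Lipschitz bound. By (3a),

$$\|H_\theta(s)w_\theta\|\le2\omega(s)\,\mathbb E_{\pi_D}\big[|\phi^\top w_\theta-\mu_\theta|\ \big|\ s\big].$$

Since $\omega\le c_\varrho$, Lemma 3 gives $\mathbb E\|H^j_\theta w_\theta\|^2\le C\epsilon_2^2$. It also gives $\sup_\theta\|H^j_\theta w_\theta\|\le C\epsilon_\infty$ almost surely, first on a countable dense set and then by continuity.

For the second map, write $F_{\theta'}=\mathbb E[f\phi^\top]$, where

$$f=\phi_{\theta'}(s)-\gamma\phi_{\theta'}(s')+\mathbf 1\{s\in\mathcal S_0\}\big(\phi(s,a)-\phi_{\theta'}(s)\big),\qquad\|f\|\le2.$$

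Because $\mu_\theta$ vanishes on $\mathcal S_0$, (3b) gives $\mathbb E[f\mu_\theta]=b_{\theta'}$. Hence $\|F_{\theta'}w_\theta-b_{\theta'}\|\le C\epsilon_2$ for all $\theta,\theta'$.

These estimates prove the first-column statement. Applying Lemma 2(i) and (ii) to them proves the statement for jets.

(ii) Put $Y-Y_\theta=[u,U]$ and $\tilde A=H^j_\theta+F_\theta$. Regularity gives $\sigma_{\min}(\tilde A)\ge\sigma/2$. By (16),

$$T^j_\theta\big(X^j(\theta,Y)-X^j(\theta,Y_\theta)\big)=\big[\tilde Au,\ \tilde AU+D_\theta(H^j_\theta u)\big].$$

The first column controls $\|u\|$. Since $\|D_\theta(H^j_\theta u)\|\le C\|u\|$, the remaining columns then control $\|U\|$. ∎

### C.2 Bounding the number of bad blocks

**Lemma 5.** *In the setting of Theorem 4, with probability at least $1-\delta/4$, the following hold for all $\theta\in\Theta$:*

*(a) At most $B/8$ blocks are not regular at $\theta$.*

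*(b) At most $B/(16k)$ blocks have $e^j(\theta)^2>C(k\epsilon_\mu+1/n)$.*

*If $\epsilon_\mu=0$, then with the same probability every $e^j$ vanishes identically and at least $7B/8$ blocks are regular on all of $\mathbb R^d$.*

*Proof.* Take a net of $\Theta$ with mesh $1/(C\sqrt n)$ and at most $(CD\sqrt n)^d$ points, and fix a net point.

Since $\|H_\theta\|\le2c_\varrho$, Chebyshev's inequality shows that $\|H^j_\theta-\mathbb E_\varrho H_\theta\|>\sigma/4$ has probability at most $1/100$ once $m\ge6400c_\varrho^2/\sigma^2$. By Lemma 4 and Markov's inequality, $e^j(\theta)^2>Ck\epsilon_\mu$ has probability at most $1/(100k)$.

The blocks are independent. By (T2), the counts of these two events exceed $B/8$ and $B/(16k)$ with probabilities at most $2^{-B/8}$ and $2^{-B/(16k)}$. A union bound over the net, followed by Lipschitz continuity, proves (a) and (b).

Now let $\epsilon_\mu=0$. Lemma 4 and continuity give $e^j\equiv0$ almost surely. Restrict $\theta$ to a countable dense set and discard a null set of states. Wherever $\omega(s)>0$, we have $\bar\phi(s)^\top w_\theta=\bar\mu_\theta(s)>0$, and (3a) gives

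$$\phi_\theta(s)=\frac{\Sigma(s)w_\theta}{\bar\phi(s)^\top w_\theta}.$$

At such a state, the condition that an entry of $H_\theta(s)$ exceeds a given threshold is a homogeneous linear inequality in $w_\theta\in\mathbb R^{d_1}$. At other states the entry is zero for every $\theta$. Each entry therefore forms a class of pseudo-dimension at most $d_1$.

By (T3), Markov's inequality and continuity, a block is regular on all of $\mathbb R^d$ with probability at least $99/100$, for $m$ depending only on $d_1,c_\varrho,\sigma$. Apply (T2) once more. ∎

### C.3 Proof of Theorem 4

**Number of rounds.** For any $X$,

$$\det(G+XX^\top)\ge\det(G)\big(1+\|G^{-1/2}X\|^2\big).$$

When a round occurs, more than $B/4$ blocks have failed. A failed block has objective (5) greater than $1$ at every $Y$, including $\hat Y$, so (7) at least doubles its determinant. No determinant decreases.

By (14), $\|X^j(\theta,\hat Y)\|\le C$ always. After $\ell$ rounds, using $\kappa^2\ge1/n$,

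$$\frac{\ell B}4\log2\le\sum_j\log\det(G^j/\kappa^2)\le Bp\log(1+C\ell n).$$

Since $p\le C$, this fails at $\ell=k$ when the constant in $k$ is large enough.

**Answers from a round.** The queried parameter is independent of the unused records. Each client contributes equally many records, so $\hat S$ has conditional mean $S(\theta)$. A round uses at least $n/(4k)$ records. By (T1), (14) and a union bound, with probability at least $1-\delta/4$, every round satisfies

$$\|\hat Y-Y_\theta\|^2+\|\hat h-h\|^2\le Ck\iota/n.\tag{17}$$

**Answers without a round.** Assume (17) and the event of Lemma 5. Consider a call at $\theta$ that causes no round, after earlier rounds at $\vartheta_1,\dots,\vartheta_\ell$, where $\ell<k$. Discard the following blocks:

- those that fail, at most $B/4$;
- those not regular at $\theta$, at most $B/8$;
- those exceeding the threshold of Lemma 5(b) at one of $\theta,\vartheta_1,\dots,\vartheta_\ell$, at most $B/16$.

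More than half of the blocks remain. For a remaining block, write $T=T^j_\theta$. The map $Y\mapsto X^j(\vartheta_i,Y)$ is $C$-Lipschitz, so

$$\|TX^j(\vartheta_i,\hat Y_i)\|^2\le2e^j(\vartheta_i)^2+C\|\hat Y_i-Y_{\vartheta_i}\|^2\le Ck(\epsilon_\mu+\iota/n).$$

Consequently,

$$\|T(G^j)^{1/2}\|^2=\kappa^2\|T\|^2+\sum_{i\le\ell}\|TX^j(\vartheta_i,\hat Y_i)\|^2\le C\kappa^2.\tag{18}$$

The block passes, so

$$\|TX^j(\theta,Y^j)\|\le\|T(G^j)^{1/2}\|\,\|(G^j)^{-1/2}X^j(\theta,Y^j)\|\le C\kappa.\tag{19}$$

Lemma 4(ii) now gives $\|Y^j-Y_\theta\|\le C\kappa$.

Finally, suppose more than half of the $Y^j$ lie within distance $\eta$ of $Y_\theta$. Then the medoid's ball has radius at most $2\eta$ and contains one of them. The medoid is therefore within $3\eta$ of $Y_\theta$.

The first-column version follows by the same argument, including Lemma 5, from the first-column version of Lemma 4. ∎

## D Proof of Theorem 2

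Let $\tilde J=J_\phi+\tau R$. It is $C$-Lipschitz, has a $C$-Lipschitz gradient, and satisfies $\sup\tilde J-\tilde J(\theta_0)\le C$. By Lemma 3, it suffices to find $\hat\theta$ with $\|\nabla\tilde J(\hat\theta)\|\le C\varepsilon$.

**Warm start.** We first find $\theta^\circ$ such that

$$\tilde J(\theta)\le\tilde J(\theta^\circ)+Ck\varepsilon+\varepsilon\|\theta-\theta^\circ\|\qquad\text{for all }\theta.\tag{20}$$

If $k\varepsilon\ge1$, take $\theta^\circ=\theta_0$. Otherwise, note that $\tilde J(\theta)-\varepsilon\|\theta-\theta_0\|$ attains its maximum within distance $D=C/\varepsilon$ of $\theta_0$.

Call the first-column critic of Theorem 4, with $\kappa=k\varepsilon$, at every point of an $\varepsilon$-net of this ball. This takes fewer than $k$ rounds. With probability at least $1-\delta/2$, it gives $\tilde J$ on the net to within $Ck\varepsilon$. Let $\theta^\circ$ maximize the estimated penalized objective. It then maximizes the true penalized objective to within $Ck\varepsilon$, and the triangle inequality gives (20).

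**Refinement.** From $\theta^\circ$, run $k$ epochs of $q=\lceil1/\varepsilon\rceil$ steps, with one round per step.

- At the first step of an epoch, let $\hat S_t$ be the mean of $S(\theta_t;\xi)$ over $\iota q^2$ random draws.
- At each other step, add to $\hat S_{t-1}$ the mean of $S(\theta_t;\xi)-S(\theta_{t-1};\xi)$ over $\iota q$ random draws.

Each client uploads only its sum. Compute $g_t$ from $\hat S_t$ as in (6) and (8), and move by $\varepsilon g_t/\|g_t\|$, staying in place if $g_t=0$. The number of draws is at most $8k\iota/\varepsilon^2\le n/48$.

Within an epoch, $\hat S_t-S(\theta_t)$ is a martingale whose squared increment bounds sum to at most

$$C\Big(\frac1{\iota q^2}+q\cdot\frac{\varepsilon^2}{\iota q}\Big)\le\frac{C\varepsilon^2}\iota.$$

By (T1), a union bound over epochs and (14), with probability at least $1-\delta/4$,

$$\|g_t-\nabla\tilde J(\theta_t)\|\le C\varepsilon\qquad\text{for all }t.\tag{21}$$

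Each step then increases $\tilde J$ by at least $\varepsilon\|g_t\|-C\varepsilon^2$. By (20), the total increase over $kq$ steps is at most $Ck\varepsilon+kq\varepsilon^2$. Hence $\min_t\|g_t\|\le C\varepsilon$. Output the minimizing iterate and apply (21). ∎

## E Proof of Theorem 3

**The protocol.** Fix a block and drop its index. Let $\nu(\theta)$ list all monomials of degree at most $2d_1$ in $z(\theta)$. This is a tame map known to the server. The set

$$\mathcal C=\{\operatorname{jet}\nu(\theta)\,u:\ \theta\in\mathbb R^d,\ u\in\mathbb R^{d+1},\ \|u\|=1\}$$

is bounded and spans a space of dimension at most $C$.

Choose a basis $\operatorname{jet}\nu(\vartheta_i)u_i$ of that space from $\mathcal C$, with volume at least half the supremum over such bases. By Cramer's rule, every element of $\mathcal C$ has coefficients in $[-2,2]$ in this basis. The coefficients are linear in $u$, so

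$$\operatorname{jet}\nu(\theta)=\sum_i\operatorname{jet}\nu(\vartheta_i)\,u_i\,c_i(\theta)^\top,\qquad\|c_i(\theta)\|\le2.\tag{22}$$

The server sends the at most $CB$ points $\vartheta_i$ from all blocks at once. The clients answer as in a client round, using all their non-reserve records at every point.

Let $\kappa^2=\log(2/\delta)/n$ and $\hat X_i=X(\vartheta_i,\hat Y_i)$. Each block sets $G=\kappa^2I+\sum_i\hat X_i\hat X_i^\top$, using only its own points. For any $\theta$, let $[w,W]$ be the medoid of the solutions of (5), and put $\hat J(\theta)=\hat h^\top w$ and $\hat g(\theta)=W^\top\hat h$.

The points depend only on the anchors. By (T1) and (14), with probability at least $1-\delta/4$, all $\hat Y_i$ and $\hat h$ have error at most $C\kappa$. Assume this and the event of Lemma 5. It suffices to show that a block regular on all of $\mathbb R^d$ estimates every $Y_\theta$ to within $C\kappa$.

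**The critic is a rational function of $z$.** The proof of Lemma 4 gives $H^j_\theta w_\theta=0$ and $F_{\theta'}w_\theta=b_{\theta'}$ for all $\theta,\theta'$. Let $\Pi$ be the projector onto the orthogonal complement of $\operatorname{span}\{w_\theta-w_{\theta_0}:\theta\in\mathbb R^d\}$. Then $F_\theta=F_\theta\Pi$, and

$$\big((H^j_\theta)^\top H^j_\theta+\Pi\big)w_\theta=\Pi w_{\theta_0}.\tag{23}$$

Regularity and $\|F_\theta\|\le2$ give $\frac\sigma2\|u\|\le\|H^j_\theta u\|+2\|\Pi u\|$. The matrix in (23) is therefore at least $(\sigma^2/20)I$. Its determinant $\Delta(\theta)$ is tame and at least $1/C$.

The entries of this matrix are polynomials of degree at most two in $z(\theta)$. By Cramer's rule, $\Delta(\theta)x(\theta,w_\theta)=L\nu(\theta)$ for a fixed matrix $L$. Taking jets,

$$X(\theta,Y_\theta)\Lambda_\theta=L\operatorname{jet}\nu(\theta),\qquad\Lambda_\theta=\begin{pmatrix}\Delta&D\Delta\\0&\Delta I_d\end{pmatrix}.$$

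Both $\Lambda_\theta$ and its inverse have operator norm at most $C$. Combining this with (22) gives

$$X(\theta,Y_\theta)=\sum_iX(\vartheta_i,Y_{\vartheta_i})V_i,\qquad V_i=\Lambda_{\vartheta_i}u_i\,c_i(\theta)^\top\Lambda_\theta^{-1},\qquad\|V_i\|\le C.$$

**Conclusion.** It follows that $X(\theta,Y_\theta)$ is within $C\kappa$ of $\sum_i\hat X_iV_i$. The operator norms of $G^{-1/2}\hat X_i$ and $\kappa G^{-1/2}$ are at most $1$. So the objective in (5) is at most $C$ at $Y_\theta$, and hence also at its minimizer.

The bound (18) holds because its sum now has at most $C$ terms, each at most $C\kappa^2$. Then (19) and Lemma 4(ii) give error at most $C\kappa$, and the medoid inherits this bound. Lemma 3 gives $J_\phi=J$, which proves (12). The stationarity claim follows from (15), and the global claim follows directly from (12). ∎

## F Proof of Proposition 1

Take $\mathcal S=\mathcal A=\{0,1\}$ and $r(s,a)=\mathbf 1\{a=s\}$. The initial state and all next states are independent Bernoulli$(\frac12+\beta)$ variables, where $\beta=\pm\beta_0$ and $\beta_0=1/(10\sqrt n)$. The behavior policies, priors and anchor law are uniform. The features are one-hot, and $\pi_\theta(1|s)=y:=1/(1+e^{-\theta})$.

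Assumptions 1, 3 and 4 are immediate. Also $A_\theta=(I-\gamma d_\theta\mathbf 1^\top)\operatorname{diag}(\bar d_D)$ and $\bar d_D\ge1/5$, so Assumption 2 holds with $\sigma=(1-\gamma)/10$. Direct computation gives

$$J=\tfrac12+\beta(2y-1),\qquad\nabla J_\tau=2\beta y(1-y)+\tau(\tfrac12-y).$$

If $\beta=\beta_0$ and $y\le\frac12$, then $\sup J-J\ge\beta_0$ and $|\nabla J_\tau|\ge\min\{3\beta_0/8,\tau/4\}$. The same holds if $\beta=-\beta_0$ and $y\ge\frac12$.

The data depend on $\beta$ only through $3n$ independent Bernoulli variables. The KL divergence between the two data laws is at most $30n\beta_0^2=0.3$, so their total variation distance is below $1/2$ by Pinsker's inequality. On one of the instances, the estimator's $y$ therefore lies on the wrong side of $\frac12$ with probability at least $1/4$. ∎
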